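\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ks}{\bar\kappa_s}
\newcommand{\ts}{\theta^\star}
\newcommand{\br}{\bar\rho}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Accelerated Variance Reduction over Networks\\ with Spectrum-Dependent Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth and strongly convex finite sums whose terms are spread over the nodes of a network. Accelerated variance-reduced methods solve these problems in few passes over the data, but their communication grows like $\sqrt\kappa$, where $\kappa$ is the condition number. We give an algorithm, CVR, that keeps the accelerated variance-reduced computation cost, up to logarithmic factors, and replaces $\sqrt{\kappa}$ by a smaller quantity $K$ that depends on the whole spectrum of an upper bound on the Hessian. For linear models with any smooth convex loss, $n$ equally regularized nodes, $m$ samples per node and stochastic condition number $\kappa_s$, the time per digit of accuracy is $\tilde O(m+\sqrt{m\kappa_s/n}+(1+\tau\Delta)\kappa_s^{1/3})$, where $\tau$ is the communication delay and $\Delta$ the diameter. CVR uses only gradients of the individual losses. It makes soft cutting-plane steps with mini-batch gradients that are too noisy to define valid cuts, and convexity of the losses lets us charge the errors to progress made earlier. Both terms of the general bound are tight up to logarithmic factors for span algorithms.
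\end{abstract}

\section{Introduction}
A network of $n$ nodes, each of which stores $m$ loss functions, has to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}F(x)=\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac{\sigma_i}{2}\|x\|^2+\sum_{j=1}^m f_{ij}(x),
\end{equation}
where $\sigma_i>0$ and $f_{ij}$ is convex and $L_{ij}$-smooth, with $L_{ij}>0$. Let $\ts$ be the minimizer. The usual local parameters are $\kappa_s=\max_i(1+\sum_jL_{ij}/\sigma_i)$ and the largest ratio $\kappa_b$ between the smoothness of $f_i$ and $\sigma_i$. We also use global ones. We set $\mu=\sum_i\sigma_i$, write the smoothness constant of $F$ as $\mu\kappa$, and set $\ks=\max_i\sum_jL_{ij}/\mu$. Then $\kappa\le\kappa_b\le\kappa_s$ and $\ks\le\kappa_s$. When the $\sigma_i$ are equal, $\ks\le\kappa_s/n$.

We use the time model of \citet{dvr}. Nodes work in parallel, and one evaluation of some $\nabla f_{ij}$ costs one unit of time. A communication costs $\tau$ units. It multiplies the vectors entered by the nodes, one per node, by a symmetric positive semi-definite matrix $W$ whose kernel consists of the constant vectors. Other arithmetic is not charged. The edges of the network are the non-zero off-diagonal entries of $W$. We write $\Delta$ for its diameter and $\gamma=\lambda_{\min}^+(W)/\lambda_{\max}(W)$ for the spectral gap, so that $\Delta=O(\gamma^{-1/2}\log 2n)$. In this introduction, all bounds are to be multiplied by $\log\varepsilon^{-1}$, and $\tilde O$ hides logarithms of the problem parameters.

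\textbf{Single-machine methods.} Variance reduction \citep{svrg} and its accelerated forms \citep{katyusha,lanzhou} lower the number of individual gradients needed for a finite sum. Other methods lower the number of sequential steps. On a $\mu$-strongly convex quadratic with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, conjugate gradients need $\tilde O(\min_k\{k+\sqrt{\lambda_k/\mu}\})$ full gradients \citep{axelsson}. \citet{agmas} obtain this rate by subspace search, combine it with mini-batches for regression, and give extensions under a Lipschitz Hessian. For general convex functions, cutting-plane methods \citep{levin,newman} take $\tilde O(d)$ steps, or fewer when the gradients have low-dimensional structure \citep{gladin26}. They are sensitive to noise, since one wrong cut can remove the solution. The standard remedies make every cut accurate, either by averaging many samples \citep{marsden} or by running a fast inner method \citep{gladin21}. The cost of reaching this accuracy is then multiplied by the number of cuts.

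\textbf{Decentralized methods.} With full local gradients, $O(\sqrt{\kappa_b/\gamma})$ communications suffice, and this is optimal in terms of $\kappa_b$ and $\gamma$ \citep{scaman,opapc}. \citet{mudag} replace $\kappa_b$ by $\kappa$ at the price of a logarithm. Accelerated gradient descent along a spanning tree uses $O(\Delta\sqrt\kappa)$ communications \citep{scaman}.

\textbf{Decentralized stochastic optimization.} The main theorem of \citet{dvr} shows that their algorithm DVR takes time $O(m+\kappa_s+\tau\kappa_{\rm comm}/\gamma)$. Here $\kappa_{\rm comm}$ is a network-weighted condition number, which is at least $\kappa_b$ when all nodes have the same constants. Their Catalyst variant lowers the computation to $\tilde O(m+\sqrt{m\kappa_s})$. \citet{accextra} then reached $O(m+\sqrt{m\kappa_s}+\tau\sqrt{\kappa_b/\gamma})$ with gradients only, a rate that \citet{adfs} had obtained with proximal operators. CESAR \citep{cesar} moves from local to global condition numbers. The benchmark in this line of work is the time of mini-batch Katyusha run across the whole network,
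\begin{equation}\label{eq:benchmark}
\tilde O\big(m+\sqrt{m\ks}+(1+\tau\Delta)\sqrt\kappa\big).
\end{equation}

\textbf{Our contributions.} Let $D_F(x,y)=F(x)-F(y)-\nabla F(y)^\top(x-y)$. We call a matrix $H\succcurlyeq0$ a \emph{curvature bound} if $D_F(x,y)\le\frac12(x-y)^\top(\mu I+H)(x-y)$ for all $x,y$. With its eigenvalues in decreasing order, and $\lambda_k(H)=0$ for $k>d$, we define
\begin{equation}\label{eq:K}
K=\min\{k\ge1:\ \lambda_k(H)\le\mu k^2\}.
\end{equation}
This adds no assumption, since $H=\mu(\kappa-1)I$ is always a curvature bound and gives $K\le\lceil\sqrt\kappa\rceil$. For linear models, one can also take $K\le\lceil\kappa_s^{1/3}\rceil$. We prove that Problem~\eqref{eq:problem} can be solved in time
\begin{equation}\label{eq:ours}
\tilde O\big(m+\sqrt{m\ks}+(1+\tau\Delta)K\big),
\end{equation}
using only the gradients $\nabla f_{ij}$ and without knowing $H$. Up to logarithms, \eqref{eq:ours} is never larger than~\eqref{eq:benchmark}, and its communication term is polynomially smaller when the spectrum decays polynomially.

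The point of~\eqref{eq:ours} is that the two costs \emph{add}. A method that takes $K$ steps with full gradients pays $mK$ in computation, and so gives up variance reduction. When $\ks\le m$, our method makes all of its $\tilde O(K)$ steps with $\tilde O(m+K)$ gradients per node. The result concerns complexity in the model above. The algorithm uses one coordinating node, and its constants are far too large for practice.

Section~\ref{sec:design} builds the algorithm, which we call CVR, for Centroid method with Variance Reduction. Section~\ref{sec:rate} states and discusses its rate, and Section~\ref{sec:lower} gives lower bounds. Complete proofs are in the appendix.

\section{Algorithm Design}\label{sec:design}
CVR works in phases. A phase starts from a point $\theta$ and a guess $\Gamma>0$ of its error, which we measure by
\[
\cE(x)=\nabla F(x)^\top(x-\ts)=F(x)-F(\ts)+D_F(\ts,x).
\]
This section explains the parts of a phase and then their implementation on the network.

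\subsection{Variance-reduced coupling}
Each node $i$ draws $b$ independent indices $j(i,1),\dots,j(i,b)$ with probabilities $p_{ij}=L_{ij}/\sum_{j'}L_{ij'}$. This defines a random convex function with mean $F$, and the SVRG estimator at $x$ with snapshot $w$:
\begin{equation}\label{eq:estimator}
\hat F=\frac\mu2\|\cdot\|^2+\frac1b\sum_{i=1}^n\sum_{l=1}^b\frac{f_{i,j(i,l)}}{p_{i,j(i,l)}},\qquad g=\nabla F(w)+\nabla\hat F(x)-\nabla\hat F(w).
\end{equation}
As in Katyusha \citep{katyusha}, the query point mixes an exploration point $z_t$, a snapshot $w_t$ and a momentum point $y_t$. For a parameter $P\ge1$, we take $x_t=(z_t+Pw_t+Ky_t)/(1+P+K)$. Then $z_t-x_t=P(x_t-w_t)+K(x_t-y_t)$, and so
\begin{equation}\label{eq:coupling}
\nabla F(x_t)^\top(z_t-\ts)=R_t+P\,[F(x_t)-F(w_t)]+K\,[F(x_t)-F(y_t)],
\end{equation}
where
\begin{equation}\label{eq:R}
R_t=\cE(x_t)+P\,D_F(w_t,x_t)+K\,D_F(y_t,x_t)\ge0 .
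\end{equation}
In the loopless style of \citet{loopless}, $w_t$ and $y_t$ jump to $x_t$ at random, at rates proportional to $P$ and $K$. The two brackets in~\eqref{eq:coupling} then telescope in expectation, and $R_t$ remains available to absorb errors.

\subsection{Soft cuts}
The point $z_t$ is the mean of a probability measure $\pi_t$. We start from a Gaussian and update by
\begin{equation}\label{eq:update}
\pi_{t+1}(du)\propto\exp\Big(-\frac{\eta\rho_t}{\Gamma}\,\chi\big(g_t^\top(u-w_t)\big)\Big)\pi_t(du),\qquad \chi(a)=a+\frac{|a|}{8},
\end{equation}
where $g_t$ is the estimator~\eqref{eq:estimator}, $\eta$ is a constant and $\rho_t\in(0,1]$ is a weight. With the linear part of $\chi$ alone, $\pi_t$ would stay Gaussian and $z_t$ would follow gradient descent \citep{hoeven}. The absolute value shrinks $\pi_t$ along $g_t$, like a weak cut of the center-of-gravity method.

Let $\Sigma_t$ be the covariance of $\pi_t$, and write $\|g\|_{\Sigma}=(g^\top\Sigma g)^{1/2}$. When $\|g_t\|_{\Sigma_t}$ is below $\Gamma$, we want $\rho_t\approx1$, and the iteration acts as an accelerated gradient step. Otherwise we want $\rho_t\approx\Gamma/\|g_t\|_{\Sigma_t}$, and the iteration removes a constant fraction of the mass. The second case cannot occur too often. Indeed, the gradients stay close to a subspace of dimension $O(K)$, spanned by the leading eigenvectors of $H$ and the few distinct vectors $\nabla F(y_t)$. This subspace appears only in the analysis. To keep $g_t$ unbiased, we compute $\rho_t$ from independent copies of the estimator.

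\subsection{Paying for noisy cuts}
Noise averages out in the linear part of $\chi$, but not in the absolute value. The solution is penalized in proportion to $|g_t^\top(\ts-w_t)|$, and a bound through the variance of $g_t$ is too weak for small batches. We use instead the three-point identity for the sampled function:
\begin{equation}\label{eq:three}
g_t^\top(\ts-w_t)=-\cE(w_t)+D_{\hat F}(\ts,w_t)-D_{\hat F}(\ts,x_t)+D_{\hat F}(w_t,x_t).
\end{equation}
Since $\hat F$ is convex, each random term has a fixed sign. The mean of its absolute value is therefore the corresponding divergence of $F$, whatever the batch size. The terms involving $x_t$ are covered by $R_t$. The others add up to at most $2\cE(w_t)$. The snapshot is an earlier query point, chosen with probability proportional to its weight, so this amount is covered on average by the earlier terms $R_s$. This is why cuts and variance reduction can be combined at no extra cost.

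\subsection{Distributed implementation}
One node, the root, maintains $\pi_t$ and $y_t$, and broadcasts $x_t$ and the jumps of $w_t$. The estimator~\eqref{eq:estimator} is a sum of $n$ vectors, each computed by one node from its own data. An exact broadcast or sum takes at most $\Delta$ multiplications by $W$ (Lemma~\ref{lem:network}). Node $i$ recomputes $\nabla f_i(w_t)$ only when the snapshot moves. The parameters are
\begin{equation}\label{eq:parameters}
\begin{gathered}
r=2+\lceil\log_2\kappa\rceil,\qquad J=rK,\qquad \eta=2^{-15},\qquad \alpha=\frac{\eta}{32J},\qquad T=\frac{64}{\alpha},\\
P=\min\Big\{J,\ 1+\sqrt{r\ks/m}\Big\},\qquad b=\Big\lceil\frac{\ks}{PJ}\Big\rceil .
\end{gathered}
\end{equation}
Algorithm~\ref{algo} describes one phase. Small weights indicate that $\Gamma$ was too small, and the last line uses them to correct the guess. The full method starts from any $\theta_0\neq\ts$ with $\Gamma_0=\|\nabla F(\theta_0)\|^2/\mu$, and iterates $(\theta_{k+1},\Gamma_{k+1})={\rm CVR}(\theta_k,\Gamma_k)$. Its output $\hat\theta_k$ is the point with the smallest gradient norm among $\theta_0,\dots,\theta_k$, and is broadcast to all nodes.

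\begin{algorithm}[t]
\caption{CVR$(\theta,\Gamma)$}\label{algo}
\begin{algorithmic}[1]
\STATE $w_0=y_0=\theta$ and $\pi_0=\cN\big(\theta,\frac{\Gamma}{32\mu J}I\big)$.
\FOR{$t=0$ to $T-1$}
\STATE Let $z_t$ and $\Sigma_t$ be the mean and covariance of $\pi_t$.
\STATE Broadcast $x_t=(z_t+Pw_t+Ky_t)/(1+P+K)$.
\STATE Collect $2r$ independent copies $g_t,g_t^{1},\dots,g_t^{2r-1}$ of~\eqref{eq:estimator} at $(x,w)=(x_t,w_t)$.
\STATE $\varsigma_t=\frac1{2r-1}\sum_{l=1}^{2r-1}\|g_t^l\|_{\Sigma_t}$ and $\rho_t=\max\big\{\frac1\kappa,\ \big(1+\frac{\varsigma_t}{16\Gamma}\big)^{-1}\big\}$.
\STATE Define $\pi_{t+1}$ by~\eqref{eq:update}.
\STATE With probability $\alpha P\rho_t$, set $w_{t+1}=x_t$. Otherwise $w_{t+1}=w_t$.
\STATE With probability $\alpha K\rho_t$, set $y_{t+1}=x_t$. Otherwise $y_{t+1}=y_t$.
\ENDFOR
\STATE Draw $t$ uniformly in $\{0,\dots,T-1\}$.
\STATE \textbf{return} $(x_t,\Gamma/4)$ with probability $\rho_t$, and $(\theta,4\Gamma)$ otherwise.
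\end{algorithmic}
\end{algorithm}

\section{Convergence Rate}\label{sec:rate}
We now state the main result.

\begin{theorem}\label{thm:main}
Let $K\ge1$ be an integer such that $\lambda_K(H)\le\mu K^2$ for some curvature bound $H$. Run CVR with the parameters~\eqref{eq:parameters}, and let $C_0=\sqrt\kappa\,\|\nabla F(\theta_0)\|^2/\mu^2$. Then, for all $k\ge0$,
\[
\E\|\hat\theta_k-\ts\|^2\le\mu^{-2}\,\E\|\nabla F(\hat\theta_k)\|^2\le C_0\,(3/4)^k .
\]
For $\varepsilon\le1/2$, the expected time needed to bring this bound below $\varepsilon C_0$ is
\[
T_\varepsilon=O\Big(\Big[m+\sqrt{m\ks\log2\kappa}+(1+\tau\Delta)\,K\log^2 2\kappa\Big]\log\varepsilon^{-1}\Big),
\]
where the hidden constant is universal.
\end{theorem}

\begin{proof}[Proof sketch]
Appendix~\ref{app:cuts} proves a regret bound for the update~\eqref{eq:update}, in which the directions of any subspace cost $\log\kappa$ each. The bound holds for every realization, so the subspace can be chosen after the run. Appendix~\ref{app:cvr} combines it with~\eqref{eq:coupling} and~\eqref{eq:three}, and shows that a phase multiplies $(\cE(\theta)+\Gamma)/\sqrt\Gamma$ by at most $3/4$ in expectation. A phase has $O(rK)$ iterations and $O(P)$ expected snapshots, which gives the time bound.
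\end{proof}

\textbf{Computation complexity.} With equal $\sigma_i$, a node evaluates $\tilde O(m+\sqrt{m\kappa_s/n}+K)$ gradients per phase. This matches the computation in~\eqref{eq:benchmark} up to logarithms, and compares with $m+\kappa_s$ for DVR. The count is also never more than $O(mK\log2\kappa)$ (Lemma~\ref{lem:cost}).

\textbf{Communication complexity.} A phase uses $O(\Delta K\log^22\kappa)=\tilde O(K/\sqrt\gamma)$ multiplications by $W$, each with one vector of $\R^d$ per node. We can always take $K\le\min\{\lceil\sqrt\kappa\rceil,d+1\}$. If $\lambda_k(H)\le\mu\kappa k^{-a}$ for some $a>0$, then $K\le\lceil\kappa^{1/(2+a)}\rceil$. When the spectrum is flat and $d$ is large, $K$ is of order $\sqrt\kappa$, and earlier methods can be faster than CVR by logarithmic factors.

\textbf{Linear models.} Suppose that $f_{ij}(x)$ depends only on $a_{ij}^\top x$, as in logistic regression, and let $P_{ij}$ be the orthogonal projector on the line spanned by $a_{ij}$. Then $H=\sum_{i,j}L_{ij}P_{ij}$ is a curvature bound. The analysis of DVR uses the same matrices, through the largest eigenvalue at each node. Since $\lambda_k(H)\le{\rm tr}(H)/k\le\mu\kappa_s/k$, we get $K\le\lceil\kappa_s^{1/3}\rceil$. With equal $\sigma_i$, this gives
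\[
T_\varepsilon=\tilde O\Big(\Big[m+\sqrt{m\kappa_s/n}+(1+\tau\Delta)\min\{\sqrt\kappa,\ \kappa_s^{1/3}\}\Big]\log\varepsilon^{-1}\Big).
\]
As an example, let $N=nm$, and suppose that $\kappa$ and $\kappa_s$ are both of order $N$ and that $\tau\Delta=mN^{-1/3}\ge1$. Then CVR takes time $\tilde O(m)$ per digit. The benchmark~\eqref{eq:benchmark} is $mN^{1/6}$, and $\kappa_s^{1/3}$ steps with full gradients would cost $mN^{1/3}$.

\textbf{Parameter choice.} The algorithm needs the integer $K$, but not $H$. If no good value is known, one can run a copy for each power of two up to $2\sqrt\kappa$, share time equally between the copies, and keep the point with the smallest gradient norm. This adapts to the best curvature bound and costs another factor $O(\log2\kappa)$.

\textbf{Work at the root.} The root stores $O(T)$ vectors. The measure $\pi_t$ is the product of a Gaussian and an explicit log-concave measure on the span of $g_0,\dots,g_{t-1}$. Its moments are thus integrals in dimension at most $T$, and require no access to the data. They need not be exact. The same proof applies if $z_t$ is within $1/32$ of the mean in the norm $\|\cdot\|_{\Sigma_t^{-1}}$, and $\Sigma_t$ is replaced by a matrix between $\Sigma_t$ and $4\Sigma_t$, provided that $16$ becomes $64$ in the definition of $\rho_t$ and $\eta=2^{-19}$. Approximations of this kind can be computed by log-concave sampling \citep{bertsimas,lovasz}. This arithmetic is not part of $T_\varepsilon$.

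\section{Lower Bounds}\label{sec:lower}
We use the span model of \citet{scaman} and \citet{adfs}, with gradient oracles. Each node has a memory, which is a subspace of $\R^d$ and is initially $\{0\}$. A computation at node $i$ adds a vector $\nabla f_{ij}(x)$ to its memory, for some $x$ in that memory. A communication adds the memories of its neighbors. The output must lie in the memory of some node. CVR started at $\theta_0=0$ is such an algorithm, because $z_t-\theta$ lies in the span of $g_0,\dots,g_{t-1}$.

\begin{theorem}\label{thm:lower}
Fix a network with $n\ge2$ and the $\sigma_i$. Consider span algorithms that output a point $x$ with $\|x-\ts\|\le\|\ts\|/10$.
\begin{enumerate}
\item Let $H\succcurlyeq0$ be any matrix for which~\eqref{eq:K} gives $K\ge3$. There is a problem with curvature bound $H$ and $\ks\le K^2$ that requires $\lfloor(K-1)/2\rfloor\Delta$ communications.
\item For all integers $m,K\ge1$ and all $\bar\kappa>0$, there is a problem with curvature bound $\mu K^2I$ and $\ks\le\bar\kappa$ on which one node must evaluate $\frac16\min\{m+\sqrt{m\bar\kappa},\ mK\}$ gradients.
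\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:lower}, uses the classical chain constructions \citep{nesterov,arjevani,scaman,lanzhou}. Up to logarithmic factors, including $\log\varepsilon^{-1}$, the communication of CVR is therefore optimal for every graph and every spectrum. Its computation is optimal in terms of $(m,\ks,K)$, apart from the additive $K$, which the communication time dominates when $\tau\ge1$. We do not claim that the computation is optimal for each individual spectrum, or that these bounds hold outside the span model.

\section{Conclusion}
Accelerated variance reduction does not require $\sqrt\kappa$ exchanges across the network. CVR keeps its computation cost and communicates only as much as the spectrum of the curvature bound requires, with the assumptions and the oracle of DVR. The main step is that convexity of the sampled losses bounds the error of a noisy cut by quantities that the method already decreases. We leave open whether the logarithmic factors can be removed, and whether the same rate is possible with closed-form updates and no root.

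\newpage
\appendix

Appendix~\ref{app:cuts} analyzes soft cuts for an arbitrary sequence of vectors and can be read on its own. Appendix~\ref{app:cvr} applies this analysis to CVR and proves Theorem~\ref{thm:main}. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

\section{Exponential weights with soft cuts}\label{app:cuts}
Let $\pi_0=\cN(\theta,s^2I)$ with $s>0$. Let $g_t,w_t\in\R^d$ be arbitrary for $0\le t<T$, and define
\[
\pi_{t+1}(du)\propto e^{-\ell_t(u)}\pi_t(du),\qquad \ell_t(u)=\chi\big(g_t^\top(u-w_t)\big),\qquad\chi(a)=a+|a|/8 .
\]
Let $z_t$ and $\Sigma_t$ be the mean and covariance of $\pi_t$. For independent $U,U'$ with law $\pi_t$, define the convex function
\[
\Lambda_t(g)=\log\E\exp\big(g^\top(U-U')\big).
\]

\begin{theorem}\label{thm:regret}
Let $x\in\R^d$ and $\kappa\ge1$, and let $E$ be a subspace of $\R^d$. Let $Q$ be the orthogonal projector on $E^\perp$, and set $C=s^2\big(Q+\kappa^{-1}(I-Q)\big)$. Then
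\begin{multline*}
\sum_{t<T}\Big[g_t^\top(z_t-x)+\frac1{16}\|g_t\|_{\Sigma_t}-\Lambda_t(2g_t)-\frac18|g_t^\top(x-w_t)|-\frac18\|g_t\|_C\Big]\\
\le\frac{\|x-\theta\|^2}{2s^2}+\frac{\dim E}{2}\log\kappa .
\end{multline*}
\end{theorem}

We use two classical facts.
\begin{itemize}
\item[(F1)] A probability density proportional to $\exp(-\|u\|^2/(2s^2)-V(u))$, with $V$ convex, has covariance at most $s^2I$ \citep{brascamp}.
\item[(F2)] If $Y\ge0$ has a log-concave density, then $(\E Y^p/p!)^{1/p}$ is non-increasing in the integer $p\ge1$ \citep{barlow}.
\end{itemize}

\begin{lemma}[Moments]\label{lem:moments}
For all $g\in\R^d$:
\begin{enumerate}
\item $\Lambda_t(g)\le s^2\|g\|^2$.
\item $\Lambda_t(g)\le2\|g\|_{\Sigma_t}^2$ if $\|g\|_{\Sigma_t}\le1/2$.
\item $\E|g^\top(U-U')|\ge\|g\|_{\Sigma_t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $h(g)=\log\E\exp(g^\top(U-z_t))$ and its gradient vanish at $0$. Its Hessian is the covariance of an exponential tilt of $\pi_t$. Since $\chi$ is convex, (F1) applies to every such tilt, so $h(g)\le s^2\|g\|^2/2$. The first point follows from $\Lambda_t(g)=h(g)+h(-g)$.

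For $g\ne0$, the variable $S=g^\top(U-U')$ is symmetric and has a log-concave density, as a linear image of a log-concave vector. Hence (F2) applies to $|S|$, and $\E S^2/2=\|g\|_{\Sigma_t}^2$. Comparing $p=1$ with $p=2$ gives the third point. Comparing $p=2k$ with $p=2$ gives $\E e^S=\sum_{k\ge0}\E S^{2k}/(2k)!\le(1-\|g\|_{\Sigma_t}^2)^{-1}$ when $\|g\|_{\Sigma_t}<1$. This gives the second point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
We bound the sum of the quantities $G_t=-\log\E e^{-\ell_t(U)}$, where $U\sim\pi_t$, from both sides.

By Jensen's inequality, symmetry, and the fact that $\chi$ is $2$-Lipschitz,
\[
\E e^{\E\ell_t(U)-\ell_t(U)}\le\E\cosh\big(\ell_t(U)-\ell_t(U')\big)\le\E\cosh\big(2g_t^\top(U-U')\big)=e^{\Lambda_t(2g_t)} .
\]
By Lemma~\ref{lem:moments}, $\E|g_t^\top(U-w_t)|\ge\frac12\E|g_t^\top(U-U')|\ge\frac12\|g_t\|_{\Sigma_t}$. Therefore
\begin{equation}\label{eq:gain}
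G_t\ge g_t^\top(z_t-w_t)+\frac1{16}\|g_t\|_{\Sigma_t}-\Lambda_t(2g_t).
\end{equation}

For the upper bound we compare with a Gaussian, as in \citet{kakade}. Let $q=\cN(x,C)$. The normalizing constants telescope, and Jensen's inequality gives
\[
\sum_tG_t=-\log\int e^{-\sum_t\ell_t}d\pi_0\le{\rm KL}(q\,\|\,\pi_0)+\sum_t\int\ell_t\,dq .
\]
Here
\begin{gather*}
{\rm KL}(q\,\|\,\pi_0)=\frac{\|x-\theta\|^2}{2s^2}+\frac{\dim E}2\big(\kappa^{-1}-1+\log\kappa\big),\\
\int\ell_t\,dq\le g_t^\top(x-w_t)+\frac18|g_t^\top(x-w_t)|+\frac18\|g_t\|_C .
\end{gather*}
Combining these with~\eqref{eq:gain} and $\kappa^{-1}\le1$ proves the theorem.
\end{proof}

\section{Convergence results for CVR}\label{app:cvr}
We first analyze one phase, then chain the phases, and finally count the time. We use the following standard inequalities \citep{nesterov}. If $f$ is convex and $D_f(x,y)\le\frac12\|x-y\|_M^2$ for all $x,y$, with $M\succ0$, then
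\begin{equation}\label{eq:coco}
\|\nabla f(x)-\nabla f(y)\|_{M^{-1}}^2\le2D_f(y,x).
\end{equation}
Strong convexity and smoothness give
\begin{equation}\label{eq:merit}
\mu\|x-\ts\|^2\le\cE(x),\qquad\frac{\|\nabla F(x)\|^2}{\mu\kappa}\le\cE(x)\le\frac{\|\nabla F(x)\|^2}{\mu}.
\end{equation}
Also, $F(x)-F(\ts)$ and $D_F(\ts,x)$ both lie in $[0,\cE(x)]$.

\subsection{Analysis of one phase}
Replacing $F$ by $x\mapsto F(\sqrt{\Gamma/\mu}\,x)/\Gamma$ divides $H$, the $\sigma_i$ and the $L_{ij}$ by $\mu$, and divides $\cE$ by $\Gamma$. It leaves $\kappa$, $\ks$ and $K$ unchanged, and maps the phase to a phase with guess $1$. In the lemmas and proofs of this subsection, we therefore assume that $\mu=\Gamma=1$. The variance of $\pi_0$ is then
\[
s^2=\frac1{32J}=\frac\alpha\eta .
\]
Since $\chi$ is positively homogeneous, the measures $\pi_t$ are those of Appendix~\ref{app:cuts} for the vectors $\eta\rho_tg_t$.

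We write $\E_t$ for the expectation given everything drawn before iteration $t$. This determines $\pi_t$, $x_t$, $y_t$, $w_t$ and the quantity $R_t$ of~\eqref{eq:R}. Under $\E_t$, the weight $\rho_t$ is independent of $g_t$, and $\E_tg_t=\nabla F(x_t)$. We set
\[
\br_t=\E_t\rho_t\in[\kappa^{-1},1],\qquad v_t^2=\E_t\|g_t-\nabla F(x_t)\|^2 .
\]
A phase has finitely many outcomes, so all expectations are finite.

\begin{lemma}[Noise]\label{lem:noise}
We have $v_t^2\le2JP\,D_F(w_t,x_t)$ and $\E_t|g_t^\top(\ts-w_t)|\le2\cE(w_t)+R_t$.
\end{lemma}

\begin{proof}
The sampled indices are independent, and $L_{ij}/p_{ij}\le\ks$. Applying~\eqref{eq:coco} to each $f_{ij}$ gives
\[
v_t^2\le\frac1b\sum_{i,j}\frac{\|\nabla f_{ij}(x_t)-\nabla f_{ij}(w_t)\|^2}{p_{ij}}\le\frac{2\ks}b\sum_{i,j}D_{f_{ij}}(w_t,x_t)\le2JP\,D_F(w_t,x_t).
\]
Expanding the three divergences shows that
\[
\big(\nabla\hat F(x_t)-\nabla\hat F(w_t)\big)^\top(\ts-w_t)=D_{\hat F}(\ts,w_t)-D_{\hat F}(\ts,x_t)+D_{\hat F}(w_t,x_t),
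\]
which proves~\eqref{eq:three}. Each $D_{\hat F}$ is non-negative and has mean $D_F$. Hence
\[
\E_t|g_t^\top(\ts-w_t)|\le\cE(w_t)+D_F(\ts,w_t)+D_F(\ts,x_t)+D_F(w_t,x_t).
\]
This is at most $2\cE(w_t)+R_t$ because $P\ge1$.
\end{proof}

The next lemma shows that the weights are large enough for the cuts to make progress, and small enough to control $\Lambda_t$.

\begin{lemma}[Weights]\label{lem:weights}
We have
\[
\E_t\Big[\frac{\rho_t}{16}\|g_t\|_{\Sigma_t}\Big]\ge1-\br_t\qquad\text{and}\qquad\frac1\eta\,\E_t\Lambda_t(2\eta\rho_tg_t)\le\frac{1-\br_t}2+\frac{\br_tR_t}{32}.
\]
\end{lemma}

\begin{proof}
Since $\E_t\varsigma_t=\E_t\|g_t\|_{\Sigma_t}$, Jensen's inequality gives $\br_t\ge(1+\E_t\|g_t\|_{\Sigma_t}/16)^{-1}$. The first claim follows by independence of $\rho_t$ and $g_t$.

For the second claim, let $M$ be the median of the $2r-1$ numbers $\|g_t^l-\nabla F(x_t)\|$. If $M^2>av_t^2$, then at least $r$ of their squares exceed $av_t^2$. By Markov's inequality and independence, this has probability at most $\binom{2r-1}ra^{-r}\le(4/a)^r$. Since $r\ge2$ and $2^r\ge4\kappa$,
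\[
\E_t(M^2-8v_t^2)_+\le v_t^2\int_8^\infty(4/a)^r\,da=\frac{8\cdot2^{-r}}{r-1}\,v_t^2\le\frac{2v_t^2}\kappa .
\]
Using $\kappa^{-1}\le\rho_t\le1$, we deduce that
\begin{equation}\label{eq:median}
\E_t[\rho_tM^2]\le8\br_tv_t^2+2v_t^2/\kappa\le10\br_tv_t^2 .
\end{equation}
We now fix the copies $g_t^l$, write $\E'$ for the expectation over $g_t$ alone, and distinguish two cases.

If $\rho_t=1/\kappa$, the first point of Lemma~\ref{lem:moments} and~\eqref{eq:merit} give
\[
\E'\Lambda_t(2\eta\rho_tg_t)\le4\eta^2s^2\rho_t^2\big(\|\nabla F(x_t)\|^2+v_t^2\big)\le4\eta^2s^2\rho_t\big(\cE(x_t)+v_t^2\big).
\]

Otherwise $\rho_t\varsigma_t=16(1-\rho_t)$. At most $r-1$ copies satisfy $\|g_t^l\|_{\Sigma_t}>2\varsigma_t$, and at least $r$ copies are within distance $M$ of $\nabla F(x_t)$. So some copy $g'$ satisfies both $\|g'\|_{\Sigma_t}\le2\varsigma_t$ and $\|g'-\nabla F(x_t)\|\le M$. In particular,
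\[
\|4\eta\rho_tg'\|_{\Sigma_t}\le2^{-8}(1-\rho_t),\qquad\E'\|g_t-g'\|^2\le v_t^2+M^2 .
\]
Convexity of $\Lambda_t$ and the first two points of Lemma~\ref{lem:moments} then give
\begin{align*}
\E'\Lambda_t(2\eta\rho_tg_t)&\le\frac12\Lambda_t(4\eta\rho_tg')+\frac12\E'\Lambda_t\big(4\eta\rho_t(g_t-g')\big)\\
&\le2^{-16}(1-\rho_t)^2+8\eta^2s^2\rho_t^2\,(v_t^2+M^2).
\end{align*}

In both cases, $\E'\Lambda_t(2\eta\rho_tg_t)\le\frac\eta2(1-\rho_t)+8\eta^2s^2\rho_t(\cE(x_t)+v_t^2+M^2)$. By~\eqref{eq:median} and Lemma~\ref{lem:noise},
\[
\frac1\eta\,\E_t\Lambda_t(2\eta\rho_tg_t)\le\frac{1-\br_t}2+8\eta s^2\br_t\big(\cE(x_t)+11v_t^2\big)\le\frac{1-\br_t}2+176\,\eta s^2J\,\br_tR_t .
\]
Finally, $176\,\eta s^2J=5.5\,\eta\le1/32$.
\end{proof}

We now choose the subspace. It depends on the whole run, so we bound its contribution by a quantity that does not depend on the future.

\begin{lemma}[Subspace]\label{lem:subspace}
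Let $E$ be spanned by the $\min\{K-1,d\}$ leading eigenvectors of $H$ and by $\nabla F(y_0),\dots,\nabla F(y_{T-1})$. Define $Q$ and $C$ as in Theorem~\ref{thm:regret}, and let
\[
N_t=s\Big(\|g_t-\nabla F(x_t)\|+2K\sqrt{D_F(y_t,x_t)}+\sqrt{\cE(x_t)}\Big).
\]
Then $\|g_t\|_C\le N_t$ for every outcome, $\E_tN_t\le(1+R_t)/4$, and $\E\dim E\le65K$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projector on the complement of the chosen eigenvectors. Since $1+\lambda_K(H)\le2K^2$, every vector $h$ satisfies $\|Qh\|^2\le\|\Pi h\|^2\le2K^2\|h\|^2_{(I+H)^{-1}}$. Since $Q\nabla F(y_t)=0$, Equation~\eqref{eq:coco} gives
\[
\|Q\nabla F(x_t)\|^2=\big\|Q\big(\nabla F(x_t)-\nabla F(y_t)\big)\big\|^2\le4K^2D_F(y_t,x_t).
\]
By the triangle inequality,
\[
\|g_t\|_C\le s\|g_t-\nabla F(x_t)\|+s\|Q\nabla F(x_t)\|+s\kappa^{-1/2}\|\nabla F(x_t)\|,
\]
and this is at most $N_t$ by~\eqref{eq:merit}. Lemma~\ref{lem:noise} and the Cauchy--Schwarz inequality give
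\[
\E_tN_t\le s\sqrt{(2J+4K+1)R_t}\le\sqrt{7R_t/32}\le\frac{\sqrt{R_t}}2\le\frac{1+R_t}4 .
\]
Finally, $\dim E$ is at most $K$ plus the number of jumps of $y_t$. The mean of this number is at most $\alpha KT=64K$.
\end{proof}

\begin{lemma}[Telescoping]\label{lem:telescope}
For every function $\varphi\ge0$,
\[
\E\sum_{t<T}\br_tP\,[\varphi(w_t)-\varphi(x_t)]\le\frac{\varphi(\theta)}\alpha\qquad\text{and}\qquad\E\sum_{t<T}\br_tK\,[\varphi(y_t)-\varphi(x_t)]\le\frac{\varphi(\theta)}\alpha .
\]
\end{lemma}

\begin{proof}
We have $\varphi(w_t)-\E_t\varphi(w_{t+1})=\alpha P\br_t[\varphi(w_t)-\varphi(x_t)]$. Sum over $t$, and use $w_0=\theta$ and $\varphi(w_T)\ge0$. The argument for $y_t$ is the same.
\end{proof}

These lemmas give the guarantee for one phase, which we state in the original scale. It holds whether or not $\Gamma$ is a good guess.

\begin{theorem}\label{thm:phase}
For every input $(\theta,\Gamma)$, the iterates of Algorithm~\ref{algo} satisfy
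\[
\frac1T\,\E\sum_{t<T}\big[\rho_t\,\cE(x_t)+(1-\rho_t)\,\Gamma\big]\le\frac{\cE(\theta)+\Gamma}8 .
\]
\end{theorem}

\begin{proof}
We take $\mu=\Gamma=1$. For each outcome, apply Theorem~\ref{thm:regret} to the vectors $\eta\rho_tg_t$, with $x=\ts$ and the subspace of Lemma~\ref{lem:subspace}. Divide by $\eta$, and use $\|g_t\|_C\le N_t$, $\|\theta-\ts\|^2\le\cE(\theta)$ and $\log\kappa\le r$. This gives
\begin{equation}\label{eq:pathwise}
\sum_{t<T}X_t\le\frac{\cE(\theta)}{2\alpha}+\frac{r\dim E}{2\eta},
\end{equation}
where
\[
X_t=\rho_tg_t^\top(z_t-\ts)+\frac{\rho_t}{16}\|g_t\|_{\Sigma_t}-\frac1\eta\Lambda_t(2\eta\rho_tg_t)-\frac{\rho_t}8|g_t^\top(\ts-w_t)|-\frac{\rho_t}8N_t .
\]
We evaluate the first term by~\eqref{eq:coupling}. We bound the next two by Lemma~\ref{lem:weights}, the fourth by Lemma~\ref{lem:noise}, and the last by Lemma~\ref{lem:subspace}. By independence of $\rho_t$ and $g_t$,
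\begin{align*}
\E_tX_t\ge{}&\br_tR_t+\br_tP[F(x_t)-F(w_t)]+\br_tK[F(x_t)-F(y_t)]\\
&+(1-\br_t)-\Big(\frac{1-\br_t}2+\frac{\br_tR_t}{32}\Big)-\frac{\br_t}8\big(2\cE(w_t)+R_t\big)-\frac{1+\br_tR_t}{32}\\
={}&\frac{13}{16}\br_tR_t+\frac{1-\br_t}2-\frac{\br_t\cE(w_t)}4-\frac1{32}\\
&+\br_tP[F(x_t)-F(w_t)]+\br_tK[F(x_t)-F(y_t)].
\end{align*}
We sum over $t$ and take expectations. By Lemma~\ref{lem:telescope} with $\varphi=F-F(\ts)$, each of the last two terms contributes at least $-\cE(\theta)/\alpha$. The same lemma with $\varphi=\cE$, together with $P\ge1$ and $\cE(x_t)\le R_t$, gives
\[
\E\sum_t\br_t\cE(w_t)\le\E\sum_t\br_tR_t+\frac{\cE(\theta)}\alpha .
\]
Substituting into~\eqref{eq:pathwise} and using $r\,\E\dim E\le65J$, we obtain
\[
\E\sum_t\Big[\frac9{16}\br_tR_t+\frac{1-\br_t}2\Big]\le\Big(\frac12+2+\frac14\Big)\frac{\cE(\theta)}\alpha+\frac T{32}+\frac{65J}{2\eta}.
\]
By~\eqref{eq:parameters}, $1/\alpha=T/64$ and $J/\eta=T/2048$. The right-hand side is therefore at most $T(\cE(\theta)+1)/16$. The left-hand side is at least $\frac12\E\sum_t[\rho_t\cE(x_t)+1-\rho_t]$, which finishes the proof.
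\end{proof}

\subsection{Linear convergence}
\begin{lemma}\label{lem:linear}
For all $k\ge0$, $\E\|\nabla F(\hat\theta_k)\|^2\le\sqrt\kappa\,(3/4)^k\,\|\nabla F(\theta_0)\|^2$.
\end{lemma}

\begin{proof}
Let $V(\theta,\Gamma)=(\cE(\theta)+\Gamma)/\sqrt\Gamma$. The two possible outputs of a phase satisfy
\[
V(x_t,\Gamma/4)\le\frac{V(\theta,\Gamma)}2+\frac{2\cE(x_t)}{\sqrt\Gamma},\qquad V(\theta,4\Gamma)\le\frac{V(\theta,\Gamma)}2+\frac{2\Gamma}{\sqrt\Gamma}.
\]
By Theorem~\ref{thm:phase}, the mean of $V$ at the output is at most $(\frac12+\frac14)V(\theta,\Gamma)$. We have $V(\theta,\Gamma)\ge2\sqrt{\cE(\theta)}$, and $V(\theta_0,\Gamma_0)\le2\sqrt{\Gamma_0}$ by~\eqref{eq:merit}. Hence $\E\sqrt{\cE(\theta_k)}\le(3/4)^k\sqrt{\Gamma_0}$. Using~\eqref{eq:merit} again,
\[
\E\|\nabla F(\theta_k)\|\le\sqrt\kappa\,(3/4)^k\,\|\nabla F(\theta_0)\| .
\]
The claim follows because $\|\nabla F(\hat\theta_k)\|^2\le\|\nabla F(\theta_0)\|\,\|\nabla F(\theta_k)\|$.
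\end{proof}

\subsection{Execution time}
\begin{lemma}[Network primitives]\label{lem:network}
Broadcasting a vector from the root, or computing at the root the sum of one vector per node, can be done exactly with at most $\Delta$ multiplications by $W$. Moreover, $\Delta=O(\gamma^{-1/2}\log2n)$.
\end{lemma}

\begin{proof}
The bound on $\Delta$ is due to \citet{chung}. A rescaled Chebyshev polynomial $p$ of degree $O(\gamma^{-1/2}\log2n)$ satisfies $p(0)=1$ and $|p|<1/n$ on the non-zero spectrum of $W$. All entries of $p(W)$ are then positive, so $\Delta\le\deg p$.

Let $V_h$ be the set of nodes at distance $h$ from the root. Fix numbers $c_\ell$ such that $a_i=\sum_{\ell\in V_{h-1}}W_{i\ell}c_\ell$ is non-zero for all $h\ge1$ and $i\in V_h$. A generic choice works, and so does $c_\ell=1$ when $W$ is a Laplacian. These numbers depend only on $W$.

To broadcast $x$ from $V_{h-1}$ to $V_h$, each $\ell\in V_{h-1}$ enters $c_\ell x$ and all other nodes enter $0$. Node $i\in V_h$ receives $a_ix$ and divides by $a_i$.

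To move vectors $(u_i)_{i\in V_h}$ towards the root, each $i\in V_h$ enters $u_i/a_i$ and all other nodes enter $0$. Node $\ell\in V_{h-1}$ multiplies what it receives by $c_\ell$ and adds the result to its own vector. By symmetry of $W$, the total added in $V_{h-1}$ is $\sum_{i\in V_h}u_i$. Both procedures use one multiplication per layer.
\end{proof}

\begin{lemma}[Cost of a phase]\label{lem:cost}
A phase uses $O(\Delta r^2K)$ communications. Its expected computation time is $O\big(\min\{m+\sqrt{rm\ks}+r^2K,\ rmK\}\big)$.
\end{lemma}

\begin{proof}
There are $T=O(J)$ iterations, each with $2r$ sums and two broadcasts. Sending $\theta$ and collecting $\nabla F(\theta)$ adds one operation of each kind. Lemma~\ref{lem:network} then gives the number of communications.

The expected number of snapshots, including the first, is at most $1+\alpha PT=1+64P$, and each takes time $m$. In one iteration, a node samples $2rb$ indices and needs the corresponding gradients at $x_t$ and $w_t$. Repeated indices are evaluated once, so this takes time at most $\min\{4rb,2m\}$. Since $P\le J$, the total is always $O(mJ)$.

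If $P=J$, then $mJ\le m+\sqrt{rm\ks}$. Otherwise $P=1+\sqrt{r\ks/m}$, and the total is $O(mP+r\ks/P+rJ)=O(m+\sqrt{rm\ks}+r^2K)$.
\end{proof}

Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:linear} and~\ref{lem:cost}, because $\mu\|x-\ts\|\le\|\nabla F(x)\|$, $r=O(\log2\kappa)$, and $O(\log\varepsilon^{-1})$ phases suffice.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $k\ge2$ and let $e_1,\dots,e_k$ be orthonormal. In this appendix, we write $x_l=e_l^\top x$ for $l\ge1$ and set $x_0=1$. The chain of length $k$ is
\[
c(x)=\sum_{l=0}^{k-1}c_l(x),\qquad c_l(x)=\frac{\mu k^2}8(x_l-x_{l+1})^2 .
\]
Its Hessian is at most $\mu k^2\sum_le_le_l^\top$. Components that are not specified below are zero, and affine components are given arbitrarily small constants $L_{ij}$.

\begin{lemma}\label{lem:chain}
The minimizer of $c+\frac\mu2\|\cdot\|^2$ lies in the span of the $e_l$, and its $k$ coordinates are in $[1/7,1]$.
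\end{lemma}

\begin{proof}
The orthogonal component is zero because $c$ does not depend on it. With the convention $x_{k+1}=x_k$, the optimality conditions are $x_{l-1}+x_{l+1}=(2+4/k^2)x_l$ for $1\le l\le k$. They are solved by
\[
x_l=\frac{\cosh\big(a(k+\frac12-l)\big)}{\cosh\big(a(k+\frac12)\big)},\qquad\text{where }a>0\text{ and }\cosh a=1+\frac2{k^2}.
\]
Since $a\le2/k$, the denominator is at most $\cosh(5/2)<7$.
\end{proof}

In each instance below, all non-zero coordinates of $\ts$ lie in $[1/7,1]$. A vector $x$ that vanishes on at least half of them satisfies $\|x-\ts\|^2\ge\|\ts\|^2/98$, and so is not an acceptable output.

\paragraph{Communication.} Let $k=K-1$, so that $\lambda_k(H)>\mu k^2$, and let $e_1,\dots,e_k$ be leading eigenvectors of $H$. Take two nodes at distance $\Delta$. Give the sum of the even terms $c_l$ to one and the sum of the odd terms to the other, each as a single component. Then $H$ is a curvature bound and $\ks\le K^2$.

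Let $E_l$ be the span of $e_1,\dots,e_l$, with $E_0=\{0\}$. At a point of $E_l$, the gradients of all terms other than $c_l$ lie in $E_l$. Thus only the holder of $c_l$ can leave $E_l$ by a computation. For $l\ge1$, it can do so only after its memory has left $E_{l-1}$. This happens at least $\Delta$ communications after the holder of $c_{l-1}$ has left $E_{l-1}$. By induction, all memories lie in $E_l$ as long as fewer than $l\Delta$ communications have taken place. Taking $l=\lfloor k/2\rfloor$ proves the first claim.

\paragraph{Computation.} Let $k=\min\{K,\lfloor\sqrt{\bar\kappa/m}\rfloor\}$. If $k\ge2$, let $f_{11},\dots,f_{1m}$ be chains of length $k$ on orthogonal subspaces. If $k\le1$, let $f_{1j}(x)=-\mu e_j^\top x$ for orthonormal $e_1,\dots,e_m$. In both cases, $\mu K^2I$ is a curvature bound, $\ks\le\bar\kappa$, and $\ts$ has $m\max\{k,1\}$ non-zero coordinates. Each gradient evaluated at node $1$ makes at most one new coordinate available to the network. So this node needs at least $m\max\{k,1\}/2$ evaluations. The second claim follows from
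\[
\min\{m+\sqrt{m\bar\kappa},\ mK\}\le m(k+2)\le3m\max\{k,1\}.
\]

\end{document}
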